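# The Price of Sequential Assignment in Overbooking with Substitutable Inventory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overbooking models with substitutable inventory usually assume that every no-show is observed before any customer is assigned. This paper measures the error of that assumption when customers must be assigned as they arrive. Reservations show up independently, at times drawn from a common continuous distribution, and no-shows give no notice. We construct an assignment policy whose loss is bounded through independent single-class processes. For arbitrary substitution costs, it loses at most $7+\ln(1/q)$ times the expected cost of exchanging one show-up scenario for an independent one, where $q$ is the smallest no-show probability. Suppose next that each reservation class has its own inventory class. If the net costs of substitution, denied service and spoilage form a symmetric metric, the worst-case ratio of sequential to perfect-information cost lies between $2\ln(1/q)-1$ and $2\ln(1/q)+15$. If the costs satisfy only the triangle inequality, and classes of comparable size and of variance comparable to $v$ are booked to within $O(\sqrt v)$ of capacity, the loss per class is $O(\ln^{3/2}v)$ times the largest denial cost. None of the constants depends on the number of classes.

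*Subject classifications:* Transportation: overbooking, yield management. Networks: stochastic transportation problems. Probability: stochastic comparison.

## 1. Introduction

Airlines, hotels and rental car firms accept more reservations than they can serve because some customers never appear. When one type of inventory is oversold, another can often take its place: a higher cabin, a different room, a larger car. The right overbooking levels depend on how much these substitutions will save.

Karaesmen and van Ryzin (2004) modeled this problem with two periods. Reservations are accepted in the first. In the second, the firm sees who has shown up and assigns everyone at once by solving a transportation problem. They pointed out that this second period is an idealization, because a desk clerk must serve the customer at the counter without knowing who else will come. They offered their model as an approximation of the true costs and left the sequential problem open.

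There is good reason to doubt the approximation. A no-show is detected only by absence, so the firm learns which units are spare when few customers remain to use them. An extra customer who arrives early takes a unit that someone else will probably claim, and the displaced customer then displaces another. One might expect such errors to grow with the number of classes.

In this paper we give bounds whose constants are independent of the number of classes. We assume that reservations show up independently and that arrival times have a common distribution. There are three results.

1. **Arbitrary costs.** For any substitution costs, capacities and booking levels, sequential assignment loses at most $(7+\ln(1/q))\Delta$. Here $q$ is the smallest no-show probability, and $\Delta$ is the expected cost of exchanging one show-up scenario for an independent one.

2. **The worst-case ratio.** Suppose each reservation class has its own inventory, and the net costs of substitution, denial and spoilage form a symmetric metric. The worst-case ratio between the optimal costs of the sequential and two-period models is $2\ln(1/q)$, up to an additive constant. The approximation is therefore worst when customers are very reliable.

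3. **Large classes.** Suppose each reservation class has its own inventory and costs satisfy the triangle inequality, which allows one-way upgrades. Let the show-up counts have comparable means, variances of order $v$, and means within $O(\sqrt v)$ of capacity. The loss per class is then $O(\ln^{3/2}v)$ times the largest denial cost. If the asymmetry of net costs is bounded, the relative error of the two-period model is $O(v^{-1/2}\ln^{3/2}v)$. This rate is best possible apart from the logarithm.

All the upper bounds come from one decomposition theorem. Karaesmen and van Ryzin used submodularity of the transportation problem to obtain monotone booking levels. We use the same property to show that classes which trade inventory dynamically incur no greater exchange costs than independent copies of those classes would.

Earlier work treats parts of this problem. Bitran and Gilbert (1996) study when a hotel should turn away early guests to protect later ones. Shumsky and Zhang (2009) and Yu et al. (2015) characterize optimal dynamic upgrading policies. Dai et al. (2019) and Freund and Zhao (2022) give performance guarantees for accepting reservations over time, with service costs settled after all no-shows are known. Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), and Vera and Banerjee (2021) obtain losses that stay bounded as volume grows in online allocation problems. Their constants depend on the instance, whereas ours allow the network to grow at any rate.

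The closest work concerns online matching in symmetric metric spaces. For $N$ arbitrary requests in random order, Raghvendra (2016) showed that the optimal competitive ratio is of order $\ln N$. For independent and identically distributed requests, Gupta et al. (2019) obtained $O((\ln\ln\ln N)^2)$. A constant ratio was recently proved by Fakcharoenphol et al. (2026) and Fan and Kang (2026); see also arXiv:2612.12210. These results do not settle the overbooking problem. Arrivals from a reservation list are not independent draws, their number is unknown, and substitution costs are rarely symmetric. In fact, our lower bound shows that no universal constant ratio exists for reservation lists.

We borrow three ideas. Routing arrivals through a transportation problem so that inventory is used at prescribed rates comes from Gupta et al. (2019). Planning against a sampled scenario appears in Yang and Yu (2025). Comparing an interacting system with independent copies through their generators is a standard method for particle systems (Liggett 1985).

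Section 2 states the model. In §3 we study the cost of exchanging inventory among classes. In §4 we give the policy, the decomposition theorem and the upper bounds. Section 5 contains the lower bounds, and §6 concludes.

## 2. Model and Formulation

There are $n$ reservation classes and $m$ inventory classes, with integer capacities $c_j$. The firm holds $x_i$ reservations of class $i$ and chooses integer overbooking levels $u\geqslant x$.

### 2.1. The Arrival Model

Each class $i$ reservation shows up with probability $p_i\in(0,1)$. Write $q_i=1-p_i$ and $q=\min_i q_i$. A customer who shows up does so at a time drawn from a continuous distribution common to all classes. After a change of clock, this distribution is uniform on $[0,1]$. All these variables are independent.

The number $Z_i$ of class $i$ show-ups is thus binomial. A reservation that is still outstanding at time $t$ arrives at rate
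$$\rho_i(t)=\frac{p_i}{q_i+p_is},\qquad s=1-t.$$
Throughout, $s$ denotes the time remaining.

### 2.2. The Service Period

Assigning a class $i$ customer to inventory class $j$ yields benefit $a_{ij}$. Class $j=0$ has unlimited capacity and represents denied service. We assume $a_{ij}\geqslant a_{i0}$. This loses no generality: a forbidden or inferior assignment can be given the value $a_{i0}$ and carried out as a denial. We also set $a_{0j}=0$ for all $j$, the benefit of an unused unit.

With perfect information, the value of the service period is
$$V_0(z)=\max\Big\{\sum_{i,j}a_{ij}y_{ij}:\ \sum_{j=0}^m y_{ij}=z_i,\ \ \sum_{i=1}^n y_{ij}\leqslant c_j\ (j\geqslant1),\ \ y\geqslant0\Big\}.$$

In the sequential problem, each customer is assigned irrevocably on arrival, using only the past and possibly randomization. Let $W(u)$ be the supremum of the expected benefit over such policies. Clearly $W(u)\leqslant E V_0(Z)$.

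Let $w_ip_i$ be the expected revenue from a class $i$ reservation, net of refunds. Up to a common constant, the objectives of the two-period and sequential models are
$$G(u)=\sum_i w_ip_iu_i+EV_0(Z),\qquad G^S(u)=\sum_i w_ip_iu_i+W(u).$$

### 2.3. Mismatch Costs

Some of our results use the following structure.

**Definition 1.** Costs are *quasi-metric* if $n=m$, $a_{ii}=0$, $a_{ij}\leqslant0$, and $a_{ij}\geqslant a_{il}+a_{lj}$ for all $i,l\geqslant1$ and $j\geqslant0$.

In this case, filling every unit with a customer of its own class would earn $w\cdot c$. We define the *mismatch costs*
$$L(u)=w\cdot c-G(u),\qquad L^S(u)=w\cdot c-G^S(u).$$

Put $w_0=0$ and $\delta_{ij}=-a_{ij}-w_i+w_j$ for $0\leqslant i,j\leqslant n$. The mismatch cost of a policy is the expected sum of a charge $\delta_{ij}$ for each substitution, $\delta_{i0}$ for each denial, and $\delta_{0j}=w_j$ for each spoiled unit.

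**Definition 2.** Quasi-metric costs are *$\kappa$-symmetric*, for $\kappa\geqslant1$, if $\delta_{ji}\leqslant\kappa\delta_{ij}$ for all $0\leqslant i,j\leqslant n$.

This condition implies $\delta\geqslant0$, because $\delta_{ij}+\delta_{ji}\geqslant0$. It permits one-way substitution. For instance, the four consecutive flights in Example 3 of Karaesmen and van Ryzin (2004) satisfy it with $\kappa=10/3$.

## 3. Structural Properties

### 3.1. The Exchange Cost Function

Suppose a unit set aside for class $l$ is given to class $i$ instead. The benefit falls by at most
$$d(i,l)=\max_{0\leqslant j\leqslant m}(a_{lj}-a_{ij}),\qquad 0\leqslant i,l\leqslant n.$$
For arbitrary benefits, $d(i,i)=0$ and $d$ satisfies the triangle inequality. It need not be symmetric or nonnegative. For $z\in\mathbb R^n$, define the *exchange cost*
$$h(z)=\max\Big\{\sum_{i=1}^n f_iz_i:\ f_0=0,\ \ f_i-f_l\leqslant d(i,l)\text{ for all }i,l\Big\}.\tag{1}$$
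The feasible set is compact and contains the point $f_i=d(i,0)$.

Let $Z'$ be an independent copy of $Z$, and let $\varepsilon$ be a vector of independent fair signs. Our bounds are stated in terms of
$$\Delta(u)=Eh(Z-Z'),\qquad \Gamma=Eh(\varepsilon).$$
The second quantity depends only on the benefits $a_{ij}$.

**Lemma 1.**

(a) *The function $h$ is convex, positively homogeneous and supermodular.*

(b) *The value $h(z)$ is the optimum of the transportation problem*
$$\text{(EP)}\quad\min\Big\{\sum_{i,l=0}^n d(i,l)\pi_{il}:\ \sum_{l=0}^n\pi_{il}=z_i^+\ (i\geqslant1),\ \ \sum_{i=0}^n\pi_{il}=z_l^-\ (l\geqslant1),\ \ \pi\geqslant0\Big\}.$$
*It has an integer optimal solution when $z$ is integer.*

(c) *For quasi-metric costs, $V_0(z)=-h(z-c)$ and $\Gamma\leqslant\frac12\sum_i|a_{i0}|$.*

(d) *For $\kappa$-symmetric costs, $\Delta(u)\leqslant(1+\kappa)L(u)$.*

**Proof.** (a) The first two properties hold for any maximum of linear functions. The feasible set in (1) is a lattice, and
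$$(f\vee f')\cdot(z\vee z')+(f\wedge f')\cdot(z\wedge z')\geqslant f\cdot z+f'\cdot z'.$$
This gives supermodularity (see Topkis 1998).

(b) The dual of (1) is an uncapacitated flow problem with net supply $z_i$ at node $i$, balanced at node 0. By the triangle inequality, cycles can be deleted and paths replaced by single arcs. Integrality is standard.

(c) Definition 1 gives $d(i,l)=-a_{il}$, including $d(0,l)=0$. A solution of (EP) for $z-c$ is then an assignment that serves customers in their own class first. Hence $V_0(z)\geqslant-h(z-c)$.

Conversely, a feasible $f$ satisfies $0\leqslant f_i\leqslant|a_{i0}|$. Every assignment therefore costs at least $\sum y_{ij}(f_i-f_j)\geqslant f\cdot(z-c)$. The same bounds on $f$ give the estimate for $\Gamma$.

(d) The function $h_w(z)=h(z)-w\cdot z$ is the value of (EP) with costs $\delta$. Reversing all shipments shows that $h_w(-z)\leqslant\kappa h_w(z)$. By (c), $L(u)=Eh_w(Z-c)$. Thus
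$$\Delta(u)=Eh_w(Z-Z')\leqslant Eh_w(Z-c)+Eh_w(c-Z')\leqslant(1+\kappa)L(u).\qquad\square$$

### 3.2. Properties of the Expected Exchange Cost

We repeatedly use the *contraction principle*: if $Y_1,\dots,Y_r$ are independent mean-zero vectors, then $Eh(z+\sum_k t_kY_k)$ is nondecreasing in each $t_k\geqslant0$. Indeed, it is convex in $t_k$, and by Jensen's inequality it is smallest at $t_k=0$.

Let $e_k$ be the $k$th unit vector and $1_A$ the indicator vector of a set $A$ of classes. Define
$$b(A)=Eh\Big(\sum_{k\in A}\varepsilon_ke_k\Big).$$
By contraction, $b$ is nonnegative and nondecreasing.

The next lemma says that keeping a fraction $\theta$ of the noise keeps at most a fraction $O(\sqrt\theta)$ of its cost. Estimates of this kind are central to the matching literature cited in §1; Lemma 3.1 of Gupta et al. (2019) is one with an extra logarithm. We claim no novelty for the symmetric case, and we give a proof that does not use symmetry.

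**Lemma 2.** *Let $D_\theta$ contain each element of a set $D$ independently with probability $\theta$. Then*
$$Eb(D_\theta)\leqslant\min\{1,10\sqrt\theta\}\,b(D).$$

**Proof.** Let $\Phi(\eta)=Eh(1_{D_\eta}-\eta1_D)$, where $\eta=1/M$ and $M$ is a power of two. We first show that
$$\Phi(\eta/2)\leqslant\tfrac12\Phi(\eta)+\sqrt{\eta/2}\;b(D).\tag{2}$$

Condition on $D_\eta=A$, and take an integer optimal solution of (EP) for $M1_A-1_D$. For $k\in A$, let $B_k$ consist of $k$ and the elements of $D$ that it supplies. Let $B_0$ be the set supplied by node 0. These sets partition $D$, and $|B_k|\leqslant M$ for $k\in A$. Grouping shipments by their origin gives
$$\sum_{k\in A}h(Me_k-1_{B_k})+h(-1_{B_0})\leqslant h(M1_A-1_D).\tag{3}$$

Let $A'=\{k\in A:\varepsilon_k=1\}$. Unconditionally, this set is distributed as $D_{\eta/2}$. We have
$$M1_{A'}-\tfrac121_D=\sum_{k\in A}\frac{1+\varepsilon_k}{2}(Me_k-1_{B_k})-\tfrac121_{B_0}+\tfrac12\sum_{k\in A}\varepsilon_k1_{B_k}.\tag{4}$$

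To bound the last term, place independent fair signs $\zeta_l$ on $D$. Realize $\varepsilon_k$ as the sign of $\sum_{l\in B_k}\zeta_l$, breaking ties with a fair coin. A sum of $r$ fair signs has expected absolute value at least $\sqrt{r/2}$ (Szarek 1976). Hence, for $l\in B_k$,
$$E[\zeta_l\mid\varepsilon]=t_k\varepsilon_k\quad\text{with}\quad t_k\geqslant(2M)^{-1/2}.$$
For $l\in B_0$ this conditional expectation is zero. Jensen's inequality and contraction give
$$Eh\Big(\sum_{k\in A}\varepsilon_k1_{B_k}\Big)\leqslant\sqrt{2M}\,b(D).$$
Now apply $h$ to (4), use subadditivity and (3), take expectations, and divide by $M$. This proves (2).

Since $\Phi(1)=0$, induction yields $\Phi(\eta)\leqslant(2+\sqrt2)\sqrt\eta\,b(D)$. The function $z\mapsto h(-z)$ has the form (1) with $d$ transposed and has the same $b$. It therefore satisfies the same bound.

For $0<\theta\leqslant1/2$, choose a dyadic $\eta\in[\theta,2\theta)$. The difference of two independent copies of $1_{D_\eta}$ has independent symmetric coordinates. Each coordinate in $D$ is nonzero with probability $2\eta(1-\eta)\geqslant\theta$. Consequently,
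$$Eb(D_\theta)\leqslant2(2+\sqrt2)\sqrt{2\theta}\,b(D)\leqslant10\sqrt\theta\,b(D).$$
The rest of the statement follows from monotonicity of $b$. $\square$

Write $\|X\|_r=(E|X|^r)^{1/r}$. The usual argument for multiplier inequalities (see Ledoux and Talagrand 1991) now gives the following.

**Lemma 3.** *If $X$ has independent mean-zero coordinates with $\|X_i\|_4\leqslant\alpha$, then $Eh(X)\leqslant13\alpha\Gamma$.*

**Proof.** Let $X'$ be an independent copy of $X$, and put $A_y=\{i:|X_i-X_i'|>y\}$. Each $i$ belongs to $A_y$ independently, with probability at most $(2\alpha/y)^4$. By Jensen's inequality, symmetry, subadditivity and Lemma 2,
$$Eh(X)\leqslant Eh(X-X')\leqslant\int_0^\infty Eb(A_y)\,dy\leqslant\Gamma\int_0^\infty\min\{1,40\alpha^2/y^2\}\,dy=4\sqrt{10}\,\alpha\Gamma.\qquad\square$$

## 4. Sequential Assignment

### 4.1. Token Exchange Algorithm

A *token* is a claim on one unit of an inventory class $j\in\{0,\dots,m\}$. The state of reservation class $i$ is $(R_i,T_i)$, where $R_i$ counts its outstanding reservations and $T_i$ its tokens.

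A *release rule* specifies the total rate $\sigma_i(t,R,T)\geqslant0$ at which class $i$ parts with tokens. We require it to be measurable and bounded on compact subintervals of $[0,1)$. The *net demand* of the class is
$$\gamma_i(t,R,T)=R\rho_i(t)-\sigma_i(t,R,T).$$

We impose three conditions.

**A1.** $\sigma_i(t,R,0)=0$.

**A2.** $\sigma_i$ is nondecreasing in $R$ and $T$, and $\gamma_i$ is nondecreasing in $R$.

**A3.** For $t$ near 1, $\sigma_i=\lambda_i(t)T$, where the integral of $\lambda_i$ diverges at 1.

The algorithm is as follows.

*Step 0.* Distribute tokens to the classes, respecting the capacities. This step may be randomized.

*Step 1.* At time $t$, let $\pi$ be an optimal solution of (EP) for the current vector $\gamma$, with ties broken by a fixed rule.

*Step 2.* When a class $i$ customer arrives, give her a token held by class $l$ with probability $\pi_{il}/(R_i\rho_i)$. The choice $l=0$ means that she is denied service. With the remaining probability, give her a token held by class $i$. Assign her according to the token.

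*Step 3.* Between arrivals, class $l$ discards a token at rate $\pi_{0l}$.

A class is asked for a token only when its release rate is positive, so A1 ensures feasibility.

Step 3 can be simulated by proposing discards at rate $\sigma_l$ and accepting each with probability $\pi_{0l}/\sigma_l$. The expected number of times (EP) is solved is then at most the number of reservations plus the number of initial tokens.

### 4.2. Decomposition into Independent Classes

The algorithm couples all the classes. We compare it with an *isolated system* that has the same initial state and in which the classes evolve independently. In that system, class $i$ makes the transitions
$$(R,T)\to\begin{cases}(R-1,T-1)&\text{at rate }\min\{R\rho_i,\sigma_i\},\\(R-1,T)&\text{at rate }\gamma_i^+,\\(R,T-1)&\text{at rate }\gamma_i^-.\end{cases}\tag{5}$$

Let $\gamma^\circ(t)$ be the vector of net demands in the isolated system. Value a class $j$ token held by class $i$ at $a_{ij}$, and let $U_0$ be the total value of the initial tokens.

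**Theorem 1.** *For arbitrary benefits and any release rules satisfying A1–A3, the expected benefit of the algorithm is at least*
$$EU_0-\int_0^1Eh(\gamma^\circ(t))\,dt.$$

**Proof.** Consider the benefit collected so far plus the value of the tokens still held. This sum starts at $U_0$. It is unchanged when a customer uses a token of her own class. It falls by at most $d(i,l)$ at an event governed by $\pi_{il}$, including denials and discards.

By A3, almost surely no tokens remain at time 1. The expected benefit is therefore at least $EU_0-\int_0^1Eh(\gamma(t))\,dt$, where $\gamma(t)$ is the net demand under the algorithm. This integral and the one in the theorem converge absolutely, because $E\int|\gamma_i|\,dt\leqslant u_i+ET_i(0)$ in either system.

It remains to prove that, for each $\tau<1$,
$$Eh(\gamma(\tau))\leqslant Eh(\gamma^\circ(\tau)).\tag{6}$$

Order the states of one class by $(R,T)\succeq(R',T')$ if $R\geqslant R'$ and $T\leqslant T'$. By A2, $\gamma_i$ is nondecreasing in this order. Two ordered copies of the chain (5) can be coupled as follows.

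- If the states coincide, they move together.
- If $R=R'$ and $T<T'$, the first coordinates have the same total jump rate, and we make them jump together.
- If $R>R'$ and $T=T'$, then $T$ has at least the jump rate of $T'$ by A2. We make $T$ jump whenever $T'$ does.
- Otherwise, the copies move independently.

No coordinate changes by more than one at a transition, so the order is preserved.

Let $F(t,R,T)$ be the expectation of $h(\gamma^\circ(\tau))$, given that the isolated system is in state $(R,T)$ at time $t$. For $i\neq l$, define
$$D_{il}F=F(t,R-e_i,T-e_l)-F(t,R-e_i,T)-F(t,R,T-e_l)+F(t,R,T).$$
Use the coupling independently in classes $i$ and $l$. Lowering $R_i$ lowers $\gamma_i^\circ(\tau)$ by some $X\geqslant0$. Lowering $T_l$ raises $\gamma_l^\circ(\tau)$ by some $Y\geqslant0$. With $z=\gamma^\circ(\tau)$, supermodularity gives
$$D_{il}F=E\big[h(z-Xe_i+Ye_l)-h(z-Xe_i)-h(z+Ye_l)+h(z)\big]\leqslant0.$$

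Under the algorithm, each class makes the transitions (5) at the rates shown there. The only difference from the isolated system is that, at rate $\pi_{il}$, the second transition of class $i$ and the third of class $l$ occur together. The generators of the two systems therefore satisfy
$$\mathcal LF-\mathcal L^\circ F=\sum_{i,l\geqslant1}\pi_{il}D_{il}F\leqslant0.$$
Since $\partial_tF+\mathcal L^\circ F=0$, the process $F(t,R(t),T(t))$ is a supermartingale on $[0,\tau]$ under the algorithm. This proves (6). $\square$

### 4.3. Arbitrary Substitution Costs

Our first release rule starts from a sampled scenario. In the isolated system, the token holders remain at all times an exact sample of the customers still to come.

**Theorem 2.** *For arbitrary benefits, capacities and overbooking levels,*
$$0\leqslant G(u)-G^S(u)\leqslant\big(7+\ln(1/q)\big)\Delta(u).$$

**Proof.** Treat each reservation $k$ as a separate class. This changes neither $G$, $G^S$ nor $\Delta$, since $d=0$ between reservations of the same class.

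Draw an independent scenario $Z'$ and solve the perfect-information problem for it. Give each reservation with $Z'_k=1$ a token for the inventory class to which it is assigned. Then $EU_0=EV_0(Z)$. Use the release rule $\sigma_k=T/s$, which satisfies A1–A3.

In the isolated system, $P(R_k=1)=q_k+p_ks$ and $P(T_k=1)=p_ks$. Moreover $T_k\leqslant R_k$, because $\gamma_k<0$ in state $(1,1)$. Given $R_k=1$, the variable $T_k$ is therefore Bernoulli with mean
$$\hat p_k=s\rho_k(t)=\frac{p_ks}{q_k+p_ks}.$$

Let $\widetilde T_k$ be a conditionally independent copy of $T_k$ given $R_k$. Then
$$s\gamma_k^\circ=\hat p_kR_k-T_k=E[\widetilde T_k-T_k\mid R_k,T_k].$$
By Jensen's inequality, $sEh(\gamma^\circ)\leqslant Eh(\widetilde T-T)$.

The coordinates of $\widetilde T-T$ are independent and symmetric on $\{-1,0,1\}$. Coordinate $k$ is nonzero with probability
$$2p_kq_k\,\frac{s}{q_k+p_ks}\leqslant2p_kq_k\theta,\qquad\theta=\min\{1,s/q\}.$$

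The set $D=\{k:Z_k\neq Z_k'\}$ contains each $k$ independently with probability $2p_kq_k$, and $\Delta=Eb(D)$. Monotonicity of $b$ and Lemma 2, applied conditionally on $D$, give
$$sEh(\gamma^\circ(t))\leqslant Eb(D_\theta)\leqslant\min\{1,10\sqrt{s/q}\}\,\Delta.$$
The result follows from Theorem 1 and
$$\int_0^1\min\{1,10\sqrt{s/q}\}\,\frac{ds}{s}=2+\ln(100/q)<7+\ln(1/q).\qquad\square$$

**Corollary 1.** *Suppose costs are $\kappa$-symmetric, and let $\alpha=1+(1+\kappa)(7+\ln(1/q))$. Then*
$$L(u)\leqslant L^S(u)\leqslant\alpha L(u)\quad\text{for every }u.$$
*If $u^*$ is optimal for the two-period model, then $L^S(u^*)\leqslant\alpha\inf_{u\geqslant x}L^S(u)$. For $\kappa=1$, the factor is $15+2\ln(1/q)$.*

**Proof.** Combine Theorem 2 with Lemma 1(d). For any feasible $u$, we then have $L^S(u^*)\leqslant\alpha L(u^*)\leqslant\alpha L(u)\leqslant\alpha L^S(u)$. $\square$

The argument tolerates moderate differences in arrival patterns. Suppose the arrival time of reservation $k$ has a continuous density $\varphi_k$ on $[0,1]$ with values in $[1/K,K]$, and survival function $S_k$. Theorem 1 did not use the form of $\rho_k$. Take $\sigma_k=(\varphi_k/S_k)T$, so that the calculation above holds with $S_k$ in place of $s$. Since $\varphi_k/S_k\leqslant K^2/s$ and $S_k\leqslant Ks$, contraction bounds the loss by $K^2(7+\ln(K/q))\Delta$.

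### 4.4. Large Reservation Classes

When classes are large, it is better to postpone substitution. Our second release rule serves customers in their own class until shortly before the end, and then switches to $\sigma_i=T/s$.

In a large enough network, some classes will run out early. To serve them, every class releases a small stream of tokens, at exactly the rate that keeps its expected net demand at zero. The appendix gives the construction and the proof of the following theorem.

**Theorem 3.** *Suppose costs are quasi-metric. Let $\mu>0$, $v\geqslant3$, $K\geqslant1$ and $B\geqslant0$ satisfy, for every $i$,*
$$\mu\leqslant u_ip_i\leqslant K\mu,\qquad v\leqslant u_ip_iq_i\leqslant Kv,\qquad|u_ip_i-c_i|\leqslant B.\tag{7}$$
*Then, for a constant $C$ depending only on $K$,*
$$G(u)-G^S(u)\leqslant C\,\Gamma\Big(\frac B{\sqrt v}+\sqrt{\ln v}\Big)\ln v.$$

For $B=O(\sqrt v)$, Lemma 1(c) shows that the loss per class is $O(\ln^{3/2}v)$ times the largest denial cost. No relation between $v$ and the number of classes is required.

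**Corollary 2.** *If in addition costs are $\kappa$-symmetric, then*
$$L^S(u)\leqslant\Big[1+2C(1+\kappa)\Big(\frac Bv+\sqrt{\frac{\ln v}v}\Big)\ln v\Big]L(u).$$
*On any set of levels satisfying (7), a two-period optimum is optimal for the sequential problem to within the same factor.*

**Proof.** Let $v_i=u_ip_iq_i$ and $X_i=Z_i-Z_i'$. Then $EX_i^2=2v_i$ and $EX_i^4\leqslant14v_i^2$. Hölder's inequality gives
$$E|X_i|\geqslant(EX_i^2)^{3/2}(EX_i^4)^{-1/2}\geqslant\sqrt v/2.$$
By symmetry, Jensen's inequality and contraction, $\Delta\geqslant\sqrt v\,\Gamma/2$. Now apply Lemma 1(d) and Theorem 3, and argue as in Corollary 1. $\square$

## 5. Worst-Case Examples

### 5.1. The Dependence on the No-Show Probability

The coefficient of $\ln(1/q)$ in Theorem 2, and in the symmetric case of Corollary 1, is exact. The example uses a star, as do the classical lower bounds for metric matching (see Raghvendra 2016).

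**Theorem 4.** *For each $q\in(0,1)$ there is an instance with 1-symmetric costs, all no-show probabilities equal to $q$, and $L(x)>0$, such that*
$$\inf_{u\geqslant x}L^S(u)\geqslant\big(2\ln(1/q)-1\big)L(x).$$
*In this instance, $G(x)-G^S(x)\geqslant(\ln(1/q)-1)\Delta(x)$.*

**Proof.** Let $p=1-q$. There are $N$ leaf classes. Each has one unit of capacity and one reservation on hand, whose holder we call the *owner*. A hub class has no capacity and $\lceil qN/p\rceil$ reservations on hand.

Let $\delta$ be the tree metric in which each leaf is at distance 1 from the hub, and node 0 is at distance $\omega=1+2\ln(1/q)$ from the hub. It is realized by setting $w_i=\delta_{0i}$ and $a_{ij}=w_j-w_i-\delta_{ij}$.

At $u=x$, the number of hub show-ups and the number of absent owners both have mean $qN+O(1)$ and variance $O(N)$. Placing hub customers in the vacant units gives $L(x)\leqslant qN+O(\sqrt N)$ for fixed $q$.

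Now fix any $u\geqslant x$ and any sequential policy. Let $X(t)$ count hub arrivals by time $t$, and let $Y$ be the total number of denials. Call an owner *displaced* if she has not arrived and her unit is taken.

The number of displaced owners is at least the number of occupied units minus the number of owners who have arrived. At time $t$ it is therefore at least $X(t)-Y$. Each displaced owner arrives at rate $\rho(t)=p/(1-pt)$.

Every hub arrival costs at least 1, and every arrival of a displaced owner costs at least 2. A denial adds at least $\omega-1$ to these charges. The mismatch cost is thus at least
$$qN+2\int_0^1(qNt-EY)\rho(t)\,dt+(\omega-1)EY.$$
We have $\int_0^1\rho(t)\,dt=\ln(1/q)$ and $\int_0^1t\rho(t)\,dt=p^{-1}\ln(1/q)-1$. The terms in $EY$ cancel, leaving
$$L^S(u)\geqslant qN\Big(\frac2p\ln\frac1q-1\Big).$$
Since $p<1$, the first claim holds for large $N$. The second follows from $\Delta(x)\leqslant2L(x)$, and is trivial when $\ln(1/q)\leqslant1$. $\square$

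Together with Corollary 1, this places the worst-case ratio of optimal mismatch costs, over 1-symmetric instances, in the interval $[2\ln(1/q)-1,\ 2\ln(1/q)+15]$.

### 5.2. The Rate for Large Classes

Take two classes with equal capacity $c$, and let $u_i=2c$, $p_i=1/2$ and $w_i=1$. Substitution in either direction costs 1, and denial costs 2. These costs are 1-symmetric. Condition (7) holds with $v=c/2$ and $B=0$, and $L(u)=O(\sqrt c)$.

If an assignment $y$ leaves $o_j$ units of class $j$ unused, its cost is
$$2(Z_1-c)+(Z_2-c)+\big[2y_{21}+y_{20}+2o_1+o_2\big].$$
When $Z_2\leqslant c$ and $Z_1+Z_2\geqslant2c$, perfect information makes the bracket zero.

Consider time $1-1/c$. With probability tending to $1/8$, fewer than $c$ class 2 customers and at least $2c$ customers in total have arrived. Each outstanding reservation then arrives with probability $1/(c+1)$. On this event, each of the following has conditional probability at least $e^{-2}$:

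- nobody else arrives;
- exactly one more customer arrives, and she is of class 2.

If a class 2 unit is free at that time, the first outcome makes the bracket at least 1. Otherwise, the second does. Hence $L^S(u)/L(u)\geqslant1+\Omega(v^{-1/2})$, so the rate in Corollary 2 is sharp up to its logarithmic factor.

### 5.3. Unbounded Asymmetry

A ratio bound valid at every booking level requires some restriction beyond the triangle inequality. Let class 1 have one unit and one reservation. Let class 2 have no capacity and $M\geqslant3$ reservations, which may use the class 1 unit at no cost. Take $p_i=1/2$ and $w_i=1$, with denial costs 2 for class 1 and 1 for class 2.

With perfect information, a mismatch cost arises only if nobody shows up. Thus $L(u)=2^{-M-1}$.

At time $1-1/M$, the class 1 reservation is outstanding with probability at least $1/2$. If the unit has been given away, that customer arrives and is denied with probability $1/(M+1)$. If it is still free, it spoils with probability at least $1/4$. Hence $L^S(u)\geqslant1/(2M+2)$, and the ratio is unbounded. The additive bound of Theorem 2 still applies.

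## 6. Conclusions

We have measured how well the perfect-information model of overbooking describes a service period in which customers are assigned on arrival, given independent show-ups and a common arrival pattern. For symmetric net costs, its worst-case error is a factor $2\ln(1/q)+O(1)$. For large classes of comparable size that are booked near capacity, with bounded asymmetry, its relative error vanishes uniformly in the number of classes. In both cases, the two-period booking levels inherit the guarantee when they are used with the token exchange algorithm.

Several questions remain. We do not know whether the logarithmic factor in Theorem 3 is needed. Our bounds do not cover classes that arrive in separate time windows, or correlated no-shows. We have also kept the reservation period static, and combining sequential assignment with dynamic acceptance of reservations is a natural next step.

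## Appendix. Proof of Theorem 3

### A.1. Preliminaries

Below, $C$ denotes constants that depend only on $K$. Put $\mu_i=u_ip_i$, $v_i=u_ip_iq_i$, and
$$H=B+\sqrt{v\ln v},\qquad\ell=\sqrt{v/\ln v},\qquad K_1=1000K,$$
$$s_0=\min\{1,K_1H/\mu\},\qquad t_0=1-s_0.$$
Then $1\leqslant\ell\leqslant\sqrt v\leqslant H$, $H/\ell\geqslant\ln v$, and $\mu_is_0\leqslant KK_1H$.

We need two facts about a sum $S$ of independent mean-zero terms.

*Tail bound.* Suppose the terms are bounded by 1 in absolute value. If $y\geqslant K\sqrt{v\ln v}$ and $\operatorname{Var}S\leqslant Kv+5y$, then $Kv\leqslant y\ell$. Bernstein's inequality gives
$$P(S\geqslant y)\leqslant\exp\Big(-\frac{y^2}{2(\operatorname{Var}S+y/3)}\Big)\leqslant e^{-y/(13\ell)}.\tag{8}$$
By passing to a limit, $S$ may also include a centered Poisson term.

*Normal coupling.* Bobkov (2018) proves that if independent mean-zero $X_k$ have total variance one, their sum is within $r$-Wasserstein distance $C_r(\sum_kE|X_k|^{r+2})^{1/r}$ of the standard normal, for every $r\geqslant1$. Take $r=4$ and rescale. If the terms of $S$ are bounded by $J$, there is a coupling with a standard normal $g$ such that
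$$\|S-\sqrt{\operatorname{Var}S}\,g\|_4\leqslant CJ.\tag{9}$$

Give class $i$ its own $c_i$ units as initial tokens, so that $U_0=0$. By Theorem 1 and Lemma 1(c), it suffices to find release rules for which
$$\int_0^1Eh(\gamma^\circ(t))\,dt\leqslant Eh(Z-c)+C\Gamma\frac H{\sqrt v}\ln v.\tag{10}$$

All variables below refer to the isolated system and are independent across classes. The number of arrivals $N_i(t)=u_i-R_i(t)$ is binomial, with mean $\mu_it$ and variance at most $Kv+\mu_is$.

### A.2. The Period Before $t_0$

This period is empty if $s_0=1$. Otherwise, for $t\leqslant t_0$ we have $\mu_is\geqslant K_1H$, and so
$$c_i-\mu_it-1\geqslant\mu_is-B-1\geqslant\mu_is/4.\tag{11}$$

Use the release rule
$$\sigma_i=\big(R\rho_i(t)+\beta_i(t)\big)1\{T>0\},$$
with $\beta_i\geqslant0$ to be chosen. Its net demand is
$$\gamma_i=R\rho_i1\{T=0\}-\beta_i1\{T>0\},$$
so A1 and A2 hold. Under (5), $T_i(t)=(c_i-N_i(t)-P_i(t))^+$, where $P_i$ is an independent Poisson process with mean $\Lambda_i(t)=\int_0^t\beta_i$.

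Let $\psi(t,\Lambda)=E(c_i-N_i(t)-\mathrm{Poi}(\Lambda))^+$. We define $\Lambda_i(t)$ by
$$\psi(t,\Lambda_i(t))=c_i-\mu_it.\tag{12}$$
The right side is positive. The function $\psi$ is smooth, is at least the right side at $\Lambda=0$, and decreases strictly to zero in $\Lambda$. There is therefore a unique solution, and $\Lambda_i(0)=0$.

We have $\partial_\Lambda\psi=-P(T_i>0)$, $\partial_t\psi=-E[R_i\rho_i;T_i>0]$, and $E[R_i\rho_i]=\mu_i$. Implicit differentiation gives
$$\beta_i(t)=\frac{E[R_i\rho_i;T_i=0]}{P(T_i>0)}\geqslant0.\tag{13}$$
Thus the rule is well defined, and $E\gamma_i^\circ(t)=0$.

By (8) and (11), for $y\geqslant0$,
$$P\big(N_i(t)+\mathrm{Poi}(1)\geqslant c_i+y\big)\leqslant e^{-\mu_is/(52\ell)}e^{-y/(13\ell)}\leqslant v^{-19}e^{-y/(13\ell)}.\tag{14}$$
It follows that $E(N_i(t)+\mathrm{Poi}(1)-c_i)^+\leqslant1$. Hence $\psi(t,1)\leqslant c_i-\mu_it$, which shows that $\Lambda_i(t)\leqslant1$. Consequently (14) also holds with $P_i(t)$ in place of $\mathrm{Poi}(1)$.

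The binomial variable $R_i(t)$ has mean at least 1, so $\|R_i\rho_i\|_8\leqslant C\mu_i$. Hölder's inequality, (13) and (14) now give
$$\|\gamma_i^\circ(t)\|_4\leqslant C\mu_iP(T_i=0)^{1/8}\leqslant C\mu e^{-\mu s/(416\ell)}.$$
By Lemma 3,
$$\int_0^{t_0}Eh(\gamma^\circ(t))\,dt\leqslant C\Gamma\ell e^{-K_1H/(416\ell)}\leqslant C\Gamma.\tag{15}$$

Finally, write
$$T_i(t_0)=c_i-N_i(t_0)-O_i,\qquad O_i=P_i(t_0)-\big(N_i(t_0)+P_i(t_0)-c_i\big)^+.$$
By (12) and (14), $EO_i=0$ and $\|O_i\|_4\leqslant C$. If $t_0=0$, we take $O_i=0$.

### A.3. The Period After $t_0$

From $t_0$ onward, use $\sigma_i=T/s$. The complete rule then satisfies A1–A3. Put
$$\hat p_i=s_0\rho_i(t_0),\qquad\hat Z_i=N_i(t_0)+\hat p_iR_i(t_0).$$
The variable $\hat Z_i$ is the conditional mean of the show-up count $Z_i$ at time $t_0$. It is a sum of independent terms in $[0,1]$, with mean $\mu_i$ and variance $\hat v_i\leqslant v_i$. Define
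$$Y=s_0\gamma^\circ(t_0)=\hat Z-c+O.$$

Fix $s\leqslant s_0$ and let $J=s_0/s$. Then $s_0\gamma^\circ(t)=Y+\xi^R+\xi^T$, where
$$\xi_i^R=s_0\rho_i(t)R_i(t)-\hat p_iR_i(t_0),\qquad\xi_i^T=T_i(t_0)-JT_i(t).$$
By convexity,
$$Eh(s_0\gamma^\circ(t))\leqslant\tfrac12Eh(Y+2\xi^R)+\tfrac12Eh(Y+2\xi^T).\tag{16}$$

Let $\xi$ denote either $\xi^R$ or $\xi^T$. Taken separately, $R_i$ and $T_i$ are linear death processes. Given the history at $t_0$, $\xi_i$ is therefore distributed as a sum of independent mean-zero terms bounded by $J$. Its conditional variance $\tau_i^2$ satisfies
$$\tau_i^2\leqslant JQ_i,\qquad Q_i=\max\{\hat p_iR_i(t_0),\ c_i-N_i(t_0)\}.$$

Both entries in this maximum have mean at most $2KK_1H$ and variance at most $Kv+KK_1H$. Put $\bar Q=3KK_1H$. By (8),
$$P(Q_i\geqslant\bar Q+y)\leqslant2e^{-(KK_1H+y)/(13\ell)}\quad\text{for }y\geqslant0.$$
Hence
$$\|(Q_i-\bar Q)^+\|_2\leqslant C,\qquad\|Q_i\|_2\leqslant CH.\tag{17}$$

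We bound $Eh(Y+2\xi)$ in two ways.

*First bound.* We have $E\xi_i^4\leqslant E[3\tau_i^4+J^2\tau_i^2]\leqslant CJ^3H^2$. Apply Jensen's inequality to $\hat Z$, and Lemma 3 to $O$ and to $\xi$. This gives
$$Eh(Y+2\xi)\leqslant Eh(Z-c)+C\Gamma J^{3/4}\sqrt H.\tag{18}$$

*Second bound.* Apply (9) to $\hat Z_i-\mu_i$, obtaining a standard normal $g_i$. Conditionally on $g_i$ and the history at $t_0$, apply it to $\xi_i$. This yields a standard normal $g_i'$ that is independent of both. Make these constructions independently across classes.

Let $\bar\tau^2=J\bar Q$. Since $(\tau_i-\bar\tau)^+\leqslant\sqrt{J(Q_i-\bar Q)^+}$, (17) allows us to write
$$Y_i+2\xi_i=\mu_i-c_i+\sqrt{\hat v_i}\,g_i+2\min\{\tau_i,\bar\tau\}g_i'+X_i,$$
where the $X_i$ are independent, have mean zero, and satisfy $\|X_i\|_4\leqslant CJ$.

By Lemma 3, removing $X$ costs at most $CJ\Gamma$. By contraction, applied conditionally, we may then replace $\min\{\tau_i,\bar\tau\}$ by $\bar\tau$. The remaining vector has independent normal coordinates, and contraction lets us raise their variances to $v_i+4\bar\tau^2$.

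Next,
$$\sqrt{v_i+4\bar\tau^2}-\sqrt{v_i}\leqslant2\bar\tau^2/\sqrt v\leqslant CJH/\sqrt v.$$
By Lemma 3, lowering the variances to $v_i$ costs at most $C\Gamma JH/\sqrt v$. A final use of (9) and Lemma 3 replaces the normal vector by $Z-c$, at a cost of at most $C\Gamma$. Thus
$$Eh(Y+2\xi)\leqslant Eh(Z-c)+C\Gamma JH/\sqrt v.\tag{19}$$

Since $H\geqslant\sqrt v$, inequalities (16), (18) and (19) combine to give
$$s_0Eh(\gamma^\circ(t))\leqslant Eh(Z-c)+C\Gamma\frac H{\sqrt v}\min\{J,\ v^{1/4}J^{3/4}\}.$$
Integrate over $t\in[t_0,1)$, substituting $y=s/s_0=1/J$, and use
$$\int_0^1\min\{y^{-1},\ v^{1/4}y^{-3/4}\}\,dy=4+\ln v.$$
Adding (15) proves (10), and hence Theorem 3. $\square$
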